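\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Classification of Unbiased Estimation Equations under $f$-Separable Bregman Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimation equation of an $f$-separable Bregman distortion measure usually needs a bias correction term. Kobayashi and Watanabe showed that the term vanishes for the Mahalanobis distance with elliptical distributions and for the Itakura-Saito (IS) distance with IS distributions. We prove a converse in every dimension. For a regular Bregman divergence and a model with a fixed carrier measure, we find all cases in which the term vanishes for every $f$, provided that the sample space is polyhedral or the model is heavy-tailed. They form one explicit family joining the two known ones, and a single integral decides which $f$ can be used. This also classifies the regular exponential families with polyhedral mean domain whose renormalized saddlepoint approximation is exact. When the carrier may depend on the parameter, we construct a model without bias correction for every twice continuously differentiable Bregman generator, and we show that the formula is unique among invariant formulas of second order.
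\end{abstract}

\section{Introduction}
Maximum likelihood estimation is easily disturbed by outliers, and robust methods therefore give small weights to poorly fitted observations. Weighting generally biases the estimation equation, and the integral that corrects the bias is seldom available in closed form. It is thus useful to know when no correction is needed.

Kobayashi and Watanabe \cite{KW20} studied this question for $f$-separable distortion measures \cite{SV} built on a Bregman divergence. They proved unbiasedness, under integral conditions on $f$, for the Mahalanobis distance with elliptical distributions and for the Itakura-Saito (IS) distance with IS distributions. They also introduced the continuous Bregman distributions, which handle a wider class of divergences in dimension one. The journal version \cite{KW24a} and the sequel \cite{KW24b} show that such integral conditions are also necessary, and \cite{KW24b} adds the inverse divergence and its coordinatewise sums. These results verify particular combinations. Which combinations are possible is described as unknown in \cite{KW24b}, and the only non-separable divergence treated there or in \cite{KW20} is the Mahalanobis distance.

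In this paper, we address the converse problem in arbitrary dimension. For models with a fixed carrier measure, we show that the correction vanishes exactly when the measure of a Bregman ball does not depend on its center (Theorem~\ref{th:vol}). Our main result, Theorem~\ref{th:main}, lists all regular solutions on polyhedral sample spaces and all regular solutions with heavy tails. It contains Theorems~1 and~2 of \cite{KW20} as special cases. We then treat separable divergences without regularity, and the LogDet divergence. Finally, we extend the continuous Bregman distributions to every dimension and prove a uniqueness theorem for the extension. All proofs are in the Appendix.

\section{$f$-separable Bregman distortion measures}
Let $\Omega\subseteq\R^d$ be open and convex, and let $\phi:\Omega\to\R$ be differentiable and strictly convex. Its conjugate is $\psi(\eta)=\sup_{x\in\Omega}\{\ip{\eta}{x}-\phi(x)\}$. The map $\nabla\phi$ is a homeomorphism onto an open set $N$, with inverse $\nabla\psi$. For $\theta\in\Omega$ and $\eta=\nabla\phi(\theta)$, the Bregman divergence is
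\[
d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\ip{\eta}{x-\theta}=\phi(x)+\psi(\eta)-\ip{\eta}{x},
\]
and the Bregman ball is $B(\theta,t)=\{x\in\Omega:d_\phi(x,\theta)\le t\}$. Since $\psi$ is finite near $\eta$,
\begin{equation}\label{eq:growth}
|x|\le M(1+d_\phi(x,\theta))\qquad(x\in\Omega),
\end{equation}
with $M$ locally uniform in $\theta$.

For a differentiable nondecreasing function $f$, the estimator minimizes $\sum_i f(d_\phi(x_i,\theta))$. Its estimation equation is $\sum_i f'(d_\phi(x_i,\theta))(x_i-\theta)=0$. This equation is \emph{unbiased} under a distribution $P_\theta$ on $\Omega$ if
\begin{equation}\label{eq:unb}
\E_{P_\theta}\bigl[f'(d_\phi(X,\theta))(X-\theta)\bigr]=0,
\end{equation}
where the expectation is required to converge absolutely.

\begin{definition}[Correction-free model]
A model $(P_\theta)_{\theta\in\Omega}$ is correction-free for $\phi$ if, for every $\theta$, \eqref{eq:unb} holds for every $f$ for which the expectation converges absolutely.
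\end{definition}

It suffices to test the log-sum-exp weights $f'(t)=e^{-\alpha t}$, $\alpha=1,2,\dots$. Indeed, the vector measure $e^{-d_\phi}(x-\theta)P_\theta(dx)$ is finite by \eqref{eq:growth}. If these tests are passed, its image under $x\mapsto e^{-d_\phi(x,\theta)}\in(0,1]$ has all moments zero and therefore vanishes. Then \eqref{eq:unb} holds with any measurable weight in place of $f'$, subject to absolute convergence.

\section{Relation to saddlepoint approximations}\label{sec:saddle}
The elliptical, IS and inverse Gaussian type models of \cite{KW20,KW24b} all have the form
\begin{equation}\label{eq:model}
P_\theta(dx)=\frac{1}{C(\theta)}\,g(d_\phi(x,\theta))\,\mu(dx),\qquad 0<C(\theta)<\infty,
\end{equation}
where the \emph{carrier} $\mu$ does not depend on $\theta$. We allow any Borel measure $\mu$ on $\Omega$, and we take $g$ positive and continuous on $[0,\infty)$. Only the necessity statements use this restriction on $g$. The sufficiency statements and the conditions on $f$ hold for all measurable $g\ge0$ with $0<C(\theta)<\infty$.

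The choice $g(t)=e^{-t}$ gives exponential families \cite{BMDG}. Following the terminology for those families, we call $\phi$ \emph{regular} if $\{\psi<\infty\}$ is open. The Mahalanobis, IS, generalized Kullback-Leibler and LogDet divergences are regular, and so is every $\phi$ on a bounded $\Omega$. The inverse divergence is not.

Put
\[
r(x)=\sqrt{\det\nabla^2\phi(x)}.
\]
For a natural exponential family with cumulant function $\psi$, the renormalized saddlepoint approximation to the density of the mean of $n$ observations is proportional to $r(x)e^{-nd_\phi(x,\theta)}$. In dimension one it is exact for all $n$ only for the normal, gamma and inverse Gaussian families \cite{Dan,BJ}. The same three families arise from a closely related property of likelihood ratio tests \cite{BBL}. In higher dimensions, examples can be built by combining them \cite{BNB}, but Harremo\"es \cite{Har} notes that a classification would require solving complicated partial differential equations.

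Exactness for all $n$ implies that $\int re^{-nd_\phi(\cdot,\theta)}dx$ is independent of $\theta$. By the moment argument above, this is the condition of Theorem~\ref{th:vol}. Hence Theorem~\ref{th:main} also gives that classification for regular families with polyhedral mean domain.

\section{Conditions for unbiased estimation equation}
We begin with a criterion that assumes no further smoothness of $\phi$ or $\mu$.

\begin{theorem}\label{th:vol}
The model \eqref{eq:model} is correction-free if and only if $V(t)=\mu(B(\theta,t))$ is independent of $\theta$ for every $t$. In that case:
\begin{enumerate}
\item $\phi$ is real analytic, has positive definite Hessian, and tends to $\infty$ at every point of $\partial\Omega$;
\item $\mu$ is a constant multiple of $r(x)\,dx$;
\item $c(s)=\int e^{-sd_\phi(x,\theta)}\mu(dx)$ is finite for large $s$, and $N$ is the interior of $\{\psi<\infty\}$.
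\end{enumerate}
\end{theorem}

Thus the divergence determines the carrier, and it remains to find the divergences. We call two pairs $(\phi,\mu)$ \emph{equivalent} if they differ by an invertible affine change of coordinates, the addition of an affine function to $\phi$, and a constant factor in $\mu$.

\subsection{Mahalanobis and IS distances}
Write $d_{\rm IS}(u,a)=u/a-\log(u/a)-1$.

\begin{definition}[IS-elliptical distribution]\label{def:ise}
Let $k,m\ge0$ with $k+m=d$, and let $x=(u,w)\in\Omega=(0,\infty)^k\times\R^m$. Let $\kappa_1,\dots,\kappa_k>0$ and $S(u)=S_0+\sum_{j=1}^k u_jS_j$, where $S_0,\dots,S_k$ are positive semidefinite $m\times m$ matrices with positive definite sum. The IS-elliptical distribution is \eqref{eq:model} with
\begin{equation}\label{eq:ise}
\phi(u,w)=-\sum_{j=1}^k\kappa_j\log u_j+w\T S(u)^{-1}w,\qquad
\mu(du\,dw)=\frac{du\,dw}{u_1\cdots u_k\sqrt{\det S(u)}}.
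\end{equation}
\end{definition}

For $\theta=(a,b)$, the divergence is
\begin{equation}\label{eq:isediv}
d_\phi(x,\theta)=\sum_{j=1}^k\kappa_jd_{\rm IS}(u_j,a_j)+\bigl|S(u)^{-1/2}\bigl(w-S(u)S(a)^{-1}b\bigr)\bigr|^2 .
\end{equation}
This $\phi$ is regular, since $\psi(\eta,p)$ is finite exactly when $\eta_j+p\T S_jp/4<0$ for $j=1,\dots,k$.

We say that $\Omega$ is \emph{polyhedral} if it is $\R^d$ or a finite intersection of open half-spaces. We say that $g$ is \emph{heavy-tailed} if $e^{\varepsilon t}g(t)\to\infty$ as $t\to\infty$ for every $\varepsilon>0$.

\begin{theorem}\label{th:main}
Let $\phi$ be regular, and suppose that $\Omega$ is polyhedral or $g$ is heavy-tailed. The model \eqref{eq:model} is correction-free if and only if $(\phi,\mu)$ is equivalent to a pair \eqref{eq:ise}. For such a pair, the estimation equation of a given $f$ is unbiased if and only if
\begin{equation}\label{eq:cond}
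\int_0^\infty g(t)f'(t)\,t^{\frac{d-1}{2}}(1+t)^{\frac{k-1+\iota}{2}}\,dt<\infty,
\end{equation}
where $\iota=1$ if $m\ge1$ and $S_0\ne0$, and $\iota=0$ otherwise.
\end{theorem}

For $k=0$ the weight in \eqref{eq:cond} is $t^{(d-1)/2}$, and for $k=d=1$ it is $1$. These are the conditions of Theorems~1 and~2 of \cite{KW20}.

The proof avoids the partial differential equations mentioned in Section~\ref{sec:saddle}. From the expansion of $c(s)$ as $s\to\infty$ we derive a dual integral identity that holds for all $s>0$. We then let $s\to0$, where log-concavity and the small-time behavior of a L\'evy process determine $\Omega$ and $\phi$.

\subsubsection{Example: Standard sample spaces}
Among regular divergences on $\R^d$, only the Mahalanobis distance has a correction-free model \eqref{eq:model}, and that model must be elliptical. On $(0,\infty)^d$, only weighted sums of IS distances have one; separability is part of the conclusion. On a simplex or a cube, no Bregman divergence has one.

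\subsubsection{Example: Normal-gamma distribution}
Let $k=m=1$, $S(u)=u$ and $g(t)=e^{-t}$. Then $u$ is gamma distributed, and given $u$, the variable $w$ is normal with mean $ub/a$ and variance $u/2$. This is a combination of the type studied in \cite{BNB}. The weight in \eqref{eq:cond} is $\sqrt t$, so $f'(t)=e^{-\alpha t}$ can be used exactly when $\alpha>-1$.

\subsection{Separable divergences}
For separable divergences, regularity can be dropped.

\begin{theorem}\label{th:sep}
Let $\phi(x)=\sum_j\phi_j(x_j)$ on a product of open intervals. The model \eqref{eq:model} is correction-free if and only if $\mu\propto r\,dx$ and each $\phi_j$ is, up to an affine change of variable and an affine summand, one of
\[
\kappa x^2\ \text{on }\R,\qquad -\kappa\log x\ \text{on }(0,\infty),\qquad \kappa/x\ \text{on }(0,\infty),\qquad \kappa>0.
\]
\end{theorem}

Hence the three one-dimensional divergences found in \cite{KW20,KW24b} are the only ones, and they may be mixed freely. Given Theorem~\ref{th:vol}, this reduces to the classical result of \cite{Dan,BJ}. We include the short calculation for completeness.

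\subsection{LogDet divergence}
Let $\Omega$ be the cone of positive definite $q\times q$ matrices, so that $d=q(q+1)/2$. Let $\phi(X)=-\log\det X$ and $\mu(dX)=(\det X)^{-(q+1)/2}dX$. The model \eqref{eq:model} then includes the Wishart distributions.

\begin{theorem}\label{th:logdet}
This model is correction-free. The estimation equation of a given $f$ is unbiased if and only if
\[
\int_0^\infty g(t)f'(t)\min(t,1)^{\frac{d-1}{2}}e^{\frac{q-1}{2}t}\,dt<\infty .
\]
\end{theorem}

For $q\ge2$, this example shows that Theorem~\ref{th:main} needs a hypothesis on $\Omega$ or $g$. The inverse divergence shows that it needs regularity.

\subsection{Discussion: other Bregman divergences}
The results above exclude most divergences when the carrier is fixed. The obstruction disappears if the carrier may depend on $\theta$. Let $\phi$ be of class $C^2$; for $d=1$, differentiability is enough. Put
\[
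z=x-\theta,\qquad y=\nabla\phi(x)-\nabla\phi(\theta),\qquad H=\nabla^2\phi(x),
\]
and $\zeta(\theta)=\sup\{t:B(\theta,t)\text{ is compact}\}\in(0,\infty]$. We write $\adj H$ for the adjugate matrix, which is $1$ when $d=1$. The polar of a set $K$ is $K^\circ=\{\xi:\ip{\xi}{z}\le1\text{ for all }z\in K\}$.

\begin{definition}[Multivariate continuous Bregman distribution]
For measurable $g\ge0$ with normalization constant $0<C(\theta)<\infty$, define on $\{0<d_\phi(x,\theta)<\zeta(\theta)\}$ the density
\begin{equation}\label{eq:mcb}
p(x|\theta)=\frac{1}{C(\theta)}\,\frac{y\T(\adj H)y}{\ip{z}{y}^{d}}\,d_\phi(x,\theta)^{d-1}\,g(d_\phi(x,\theta)).
\end{equation}
\end{definition}

\begin{theorem}\label{th:univ}
The model \eqref{eq:mcb} is correction-free. Let $A_\theta(t)$ be the surface area of $(B(\theta,t)-\theta)^\circ$. The estimation equation of a given $f$ is unbiased at $\theta$ if and only if
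\[
\int_0^{\zeta(\theta)}g(t)f'(t)\,t^{d-1}A_\theta(t)\,dt<\infty .
\]
\end{theorem}

For $d=1$, the factor in front of $g$ is $(\phi'(x)-\phi'(\theta))/(x-\theta)$ and $A_\theta=2$. This gives Theorem~4 of \cite{KW20}. For the Mahalanobis distance, the factor is constant and $A_\theta(t)\propto t^{-(d-1)/2}$, so we recover the elliptical case. The next theorem shows that there is no other formula of this kind.

\begin{theorem}\label{th:uniq}
Let $d\ge2$, and let $F(t,z,y,H)$ be a $C^2$ function on $\{0<t<\ip{z}{y},\ H\succ0\}$. Assume that $F$ is invariant under $(z,y,H)\mapsto(Tz,T^{-\rm T}y,T^{-\rm T}HT^{-1})$ whenever $|\det T|=1$. Suppose that
\[
\int h(d_\phi)\,F(d_\phi,z,y,H)\,z\,dx=0
\]
for all $h\in C_c(0,\infty)$, all $\theta$, and all smooth $\phi$ on $\R^d$ with positive definite Hessian. Then $F=\gamma(t)\,y\T(\adj H)y/\ip{z}{y}^d$ for some function $\gamma$.
\end{theorem}

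\section{Conclusion}
With a fixed carrier, the bias correction term vanishes for all $f$ exactly when Bregman balls of equal radius have equal measure. We found all solutions that are separable, regular on a polyhedral sample space, or regular with heavy tails. With a parameter-dependent carrier, every $C^2$ Bregman generator has a correction-free model. We have not classified the non-regular non-separable solutions, or the regular light-tailed solutions on non-polyhedral domains. Our necessity results also do not address unbiasedness for one fixed $f$ alone.

\begin{thebibliography}{99}
\bibitem{KW20} M.~Kobayashi and K.~Watanabe, ``Unbiased estimation equation under $f$-separable Bregman distortion measures,'' arXiv:2010.12286, 2020.
\bibitem{SV} Y.~Shkel and S.~Verd\'u, ``A coding theorem for $f$-separable distortion measures,'' \emph{Entropy}, vol.~20, no.~2, 2018.
\bibitem{KW24a} M.~Kobayashi and K.~Watanabe, ``Unbiased estimating equation and latent bias under $f$-separable Bregman distortion measures,'' \emph{IEEE Trans. Inf. Theory}, 2024.
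\bibitem{KW24b} M.~Kobayashi and K.~Watanabe, ``Unbiased estimating equation on inverse divergence and its conditions,'' arXiv:2404.16519, 2024.
\bibitem{BMDG} A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh, ``Clustering with Bregman divergences,'' \emph{J. Mach. Learn. Res.}, vol.~6, pp.~1705--1749, 2005.
\bibitem{Dan} H.~E. Daniels, ``Exact saddlepoint approximations,'' \emph{Biometrika}, vol.~67, pp.~59--63, 1980.
\bibitem{BJ} P.~Bl{\ae}sild and J.~L. Jensen, ``Saddlepoint formulas for reproductive exponential models,'' \emph{Scand. J. Statist.}, vol.~12, pp.~193--202, 1985.
\bibitem{BBL} S.~K. Bar-Lev, D.~Bshouty, and G.~Letac, ``Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide,'' \emph{Ann. Statist.}, vol.~30, pp.~1524--1534, 2002.
\bibitem{BNB} O.~E. Barndorff-Nielsen and P.~Bl{\ae}sild, ``Combination of reproductive models,'' \emph{Ann. Statist.}, vol.~16, pp.~323--341, 1988.
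\bibitem{Har} P.~Harremo\"es, ``Statistical inference and exact saddle point approximations,'' arXiv:1805.02234, 2018.
\bibitem{Mat} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge Univ. Press, 1995.
\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}. Amer. Math. Soc., 2014.
\bibitem{Kla} B.~Klartag, ``Isotropic constants and Mahler volumes,'' \emph{Adv. Math.}, vol.~330, pp.~74--108, 2018.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{BL} I.~B\'ar\'any and D.~G. Larman, ``Convex bodies, economic cap coverings, random polytopes,'' \emph{Mathematika}, vol.~35, pp.~274--291, 1988.
\bibitem{Sato} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press, 1999.
\end{thebibliography}

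\appendix
The letters $M,M'$ denote positive constants that may change from line to line. We write $A\asymp B$ if $B/M\le A\le MB$.

\subsection{Proof of Theorem \ref{th:vol}}
\emph{Step 1: the equivalence.}
Bregman balls have finite measure, because $g$ is bounded away from zero on bounded intervals. By \eqref{eq:growth}, the balls $B(\theta',t)$ with $\theta'$ near $\theta$ lie in a single bounded ball $B(\theta,t')$. For $h\in C_c^1(\R)$ we may therefore differentiate under the integral:
\[
\nabla_\eta\int h(d_\phi(x,\theta))\,\mu(dx)=-\int h'(d_\phi(x,\theta))(x-\theta)\,\mu(dx).
\]
If the model is correction-free, the weight $h'/g$ shows that the right side is zero. Since $N$ is connected, the image of $\mu$ under $d_\phi(\cdot,\theta)$ is independent of $\theta$. Conversely, if this image is independent of $\theta$, the right side is zero for all $h$. Every function in $C_c[0,\infty)$ is the restriction of such an $h'$. Hence the image of $(x-\theta)\mu(dx)$ under $d_\phi(\cdot,\theta)$ vanishes, and the model is correction-free for every measurable $g\ge0$.

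From now on we assume that $V$ is independent of $\theta$.

\emph{Step 2: growth of $V$.}
Fix a cube $Q=\{|x-\theta|_\infty\le a\}\subset\Omega$, and let $\theta_j^\pm=\nabla\psi(\eta\pm\delta e_j)$. Then
\[
d_\phi(x,\theta_j^\pm)=d_\phi(x,\theta)\mp\delta(x_j-\theta_j)+o(\delta),
\]
where the remainder does not depend on $x$. Fix $\delta$ so that all $2d$ remainders are at most $a\delta/2$. Each point of $B(\theta,t+a\delta/2)\setminus Q$ then lies in some $B(\theta_j^\pm,t)$. Therefore $V(t+a\delta/2)\le 2d\,V(t)+\mu(Q)$. So $V$ grows at most exponentially, and $c(s)<\infty$ for large $s$. Whenever $c(s)<\infty$, we have
\begin{equation}\label{eq:primal}
\int e^{s(\ip{\eta}{x}-\phi(x))}\mu(dx)=c(s)e^{s\psi(\eta)}\qquad(\eta\in N).
\end{equation}

\emph{Step 3: smoothness.}
By adding an affine function, we normalize
\begin{equation}\label{eq:norm}
\phi=d_\phi(\cdot,\theta_0)\ge0,\qquad 0\in N,\qquad\psi(0)=0 .
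\end{equation}
Let $D\supseteq N$ be the interior of $\{\psi<\infty\}$. Let $U\ni0$ be open and convex, with compact closure in $D$. Then $\overline U\subset(1-\varepsilon)D$ for some $\varepsilon>0$, so $\ip{\eta}{x}\le(1-\varepsilon)\phi(x)+M$ for $\eta\in U$. For large $s$, the function
\[
\Lambda(\eta)=\frac1s\log\Bigl(\frac1{c(s)}\int e^{s(\ip{\eta}{x}-\phi(x))}\mu(dx)\Bigr)
\]
is therefore finite and analytic on $U$. It equals $\psi$ on $U\cap N$. By analyticity, its values do not change when $s$ or $U$ is enlarged.

Since $\nabla\psi$ is injective, $\psi$ is not affine on any segment in $N$. Hence $\mu$ is not concentrated on a hyperplane, and $\nabla^2\Lambda\succ0$. For $\eta\in U$, the point $\theta=\nabla\Lambda(\eta)$ is the mean of a distribution on $\Omega$, so it lies in $\Omega$. Enlarge $U$ to contain $\eta'=\nabla\phi(\theta)$. Then $\nabla\Lambda(\eta')=\theta$, so $\eta=\eta'\in N$. Thus $N=D$, and $\psi$ is analytic with positive definite Hessian. By the inverse function theorem, the same holds for $\phi$.

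\emph{Step 4: the carrier.}
We adapt the Fubini argument for uniformly distributed measures \cite[Ch.~3]{Mat}. For $\chi\in C_c(\Omega)$, put
\[
\chi_s(x)=\Bigl(\frac{s}{2\pi}\Bigr)^{d/2}\int\chi(\theta)r(\theta)e^{-sd_\phi(x,\theta)}d\theta,
\qquad\text{so that}\qquad
\int\chi_s\,d\mu=\Bigl(\frac{s}{2\pi}\Bigr)^{d/2}c(s)\int\chi r\,d\theta .
\]
By Laplace's method, $\chi_s\to\chi$ boundedly on a compact neighborhood $K\subset\Omega$ of $\supp\chi$. For $x\notin K$ and $\theta\in\supp\chi$, convexity gives $d_\phi(x,\theta)\ge\delta>0$. So the complement of $K$ contributes $O(s^{d/2}e^{-s\delta})$ to $\int\chi_s\,d\mu$. It follows that $(s/2\pi)^{d/2}c(s)$ has a finite limit, and that $\mu$ is this limit times $r\,dx$. The limit is positive because $\mu\ne0$.

\emph{Step 5: the boundary.}
Suppose that $\liminf_{x\to x_0}\phi(x)=b<\infty$ at some $x_0\in\partial\Omega$. Choose $v$ with $\ip{v}{x-x_0}<0$ on $\Omega$. For $\lambda>0$ we have $\psi(\eta+\lambda v)\le\psi(\eta)+\lambda\ip{v}{x_0}$, so $\lambda v\in D=N$. Also $\psi(\lambda v)\ge\lambda\ip{v}{x_0}-b$. By \eqref{eq:primal},
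\[
c(s)\le e^{sb}\int e^{s\lambda\ip{v}{x-x_0}-s\phi(x)}\mu(dx)\to0\qquad(\lambda\to\infty),
\]
which is impossible. \qed

\subsection{A dual identity}
Assume the conditions of Theorem~\ref{th:vol}, and scale $\mu$ so that $\mu=r\,dx$. Put $D_\theta(\xi)=\psi(\eta+\xi)-\psi(\eta)-\ip{\xi}{\theta}$. Laplace's method gives an asymptotic expansion
\begin{equation}\label{eq:lap}
\int_{\R^d}e^{-sD_\theta(\xi)}d\xi\sim\Bigl(\frac{2\pi}{s}\Bigr)^{d/2}r(\theta)\sum_{j\ge0}b_j(\theta)s^{-j}\qquad(s\to\infty).
\end{equation}

\begin{lemma}\label{lem:dual}
The coefficients $b_j$ do not depend on $\theta$. If $\phi$ is regular, there is a positive function $\tilde c$ such that, for all $s>0$ and $x\in\Omega$,
\begin{equation}\label{eq:dual}
Z_s(x):=\int e^{s(\ip{\eta}{x}-\psi(\eta))}d\eta=\tilde c(s)\,r(x)\,e^{s\phi(x)}.
\end{equation}
\end{lemma}

\emph{Proof.}
Let $X_s$ have density $q_s=re^{-sd_\phi(\cdot,\theta)}/c(s)$. By \eqref{eq:primal}, $\E e^{s\ip{\xi}{X_s-\theta}}=e^{sD_\theta(\xi)}$ for small $\xi$. Fix a large $s_1$ and take $s=ns_1$ with $n$ an integer. Then $X_s$ is distributed as the mean of $n$ independent copies of $X_{s_1}$. Let $\hat q$ be the characteristic function of $s_1(X_{s_1}-\theta)$. For small $\delta$, we have $\hat q(\xi)=e^{s_1D_\theta(i\xi)}$ on $|\xi|\le\delta$. Since $X_{s_1}$ has a density, $\sup_{|\xi|\ge\delta}|\hat q|<1$.

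Add to $X_s$ an independent centered normal vector with covariance $\varepsilon^2I$, where $\varepsilon=s^{-K}$. The density of the sum at $\theta$ is
\[
\Bigl(\frac{s}{2\pi}\Bigr)^d\int\hat q(\xi)^n e^{-s^2\varepsilon^2|\xi|^2/2}d\xi .
\]
Since $1/c(s)=O(s^{d/2})$, the second derivatives of $q_s$ near $\theta$ are $O(s^{d/2+2})$. So this density differs from $q_s(\theta)=r(\theta)/c(s)$ by $O(s^{d/2+2}\varepsilon^2)$. The region $|\xi|>\delta$ contributes an exponentially small amount, and on $|\xi|\le\delta$ the Gaussian factor is $1+O(s^2\varepsilon^2)$. As $K$ is arbitrary,
\[
\frac{r(\theta)}{c(s)}=\Bigl(\frac{s}{2\pi}\Bigr)^d\int_{|\xi|\le\delta}e^{sD_\theta(i\xi)}d\xi+O(s^{-K'})\quad\text{for every }K'.
\]
Write $D_\theta=\sum_{l\ge2}D_l$ as a sum of homogeneous polynomials. The series \eqref{eq:lap} is obtained by expanding $\exp(-\sum_{l\ge3}\tau^{l-2}D_l)$ in powers of $\tau=s^{-1/2}$ and integrating against $s^{-d/2}e^{-D_2}$. Odd powers integrate to zero. The expansion of the last integral is obtained in the same way with $\tau=is^{-1/2}$. Therefore
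\[
\frac1{c(s)}\sim\Bigl(\frac{s}{2\pi}\Bigr)^{d/2}\sum_{j\ge0}(-1)^jb_j(\theta)s^{-j}.
\]
The left side is independent of $\theta$, which proves the first claim.

Now let $\phi$ be regular. Then $D_\theta$ is analytic on its domain and has compact sublevel sets. For a unit vector $\omega$, the map $\varrho\mapsto\operatorname{sgn}(\varrho)\sqrt{D_\theta(\varrho\omega)}$ is analytic, has positive derivative, and maps its domain onto $\R$. Its inverse $\varrho(\omega,\tau)$ is jointly analytic. Hence
\[
W_\theta(\tau):=\vol\{D_\theta\le\tau^2\}=\frac1d\int_{|\omega|=1}\varrho(\omega,\tau)^d\,d\omega
\]
is analytic on $[0,\infty)$, including at $0$. The left side of \eqref{eq:lap} equals $\int_0^\infty e^{-s\tau^2}dW_\theta(\tau)$. By Watson's lemma, the $b_j$ determine the Taylor series of $W_\theta/r(\theta)$ at $0$. So $W_\theta/r(\theta)$ is independent of $\theta$ on all of $[0,\infty)$, and $\int e^{-sD_\theta}d\xi=\tilde c(s)r(\theta)$ for all $s>0$. These integrals are finite because $D_\theta$ grows at least linearly. This is \eqref{eq:dual} at $x=\theta$. \qed

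\subsection{Proof of Theorem \ref{th:main}}
We use two standard facts about log-concave probability densities \cite{BGVV}.
\begin{itemize}
\item[(L1)] One-dimensional marginals are log-concave, and their skewness is bounded by an absolute constant.
\item[(L2)] For a log-concave density $q$ on $\R^d$, the quantity $\|q\|_\infty^2\det\operatorname{Cov}(q)$ lies between two positive constants depending only on $d$.
\end{itemize}
The connection between (L2) and Hessians of logarithmic Laplace transforms is familiar from \cite{Kla}. For an open convex set $K\subset\R^n$ with support function $\sigma_K$, put
\[
R_K(x)=n!\,\vol\bigl((K-x)^\circ\bigr)=\int e^{\ip{\xi}{x}-\sigma_K(\xi)}d\xi\qquad(x\in K).
\]
This is finite, and it is positive when $K$ contains no line. Its logarithm is, up to constants, the universal barrier of \cite{NN}. The next lemma adapts a slicing argument of B\'ar\'any and Larman \cite{BL}.

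\begin{lemma}\label{lem:slice}
Let $\Omega\subset\R^d$ be an open convex cone, and let $\ell$ be a unit linear functional that is positive on $\overline\Omega\setminus\{0\}$. Then $\int_{\Omega\cap\{\ell<1\}}R_\Omega^{1-\varepsilon}dx\ge\varepsilon^{-d}/M$ for $0<\varepsilon\le1$.
\end{lemma}

\emph{Proof.}
Let $K\subset\R^n$ be open and convex, and suppose that a unit linear functional $\ell$ is positive on $K$. Let $x\in K_\tau=K\cap\{\ell=\tau\}$. The set $(K-x)^\circ$ contains the segment $[0,-\ell/\tau]$, and its projection along this segment is the polar of $K_\tau-x$ within $\ell^\perp$. The length of chords parallel to the segment is a concave function on the projection. So the volume is at least $1/(n\tau)$ times that of the projection, that is,
\begin{equation}\label{eq:slice}
R_K(x)\ge R_{K_\tau}(x)/\tau .
\end{equation}
We claim that every bounded $K$ satisfies $\int_KR_K^{1-\varepsilon}\ge a_n\varepsilon^{-n}(\vol K)^\varepsilon$, where $a_n=1/(2^nn!)$. For $n=0$ both sides are $1$. For $n\ge1$, translate and orient $K$ so that $\inf_K\ell=0$ and a largest section of $\overline K$ lies at a height $\tau_0\ge\frac12\sup_K\ell$. Let $v_0$ be the volume of this section. Then $\vol K\le2\tau_0v_0$, and $\vol K_\tau\ge(\tau/\tau_0)^{n-1}v_0$ for $0<\tau<\tau_0$. By \eqref{eq:slice} and induction,
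\[
\int_KR_K^{1-\varepsilon}\ge\frac{a_{n-1}}{\varepsilon^{n-1}}\int_0^{\tau_0}\tau^{\varepsilon-1}(\vol K_\tau)^\varepsilon d\tau\ge\frac{a_{n-1}(\tau_0v_0)^\varepsilon}{n\varepsilon^{n}},
\]
which proves the claim. The same calculation for $\Omega$, with $\tau_0=1$ and $\Omega_\tau=\tau\Omega_1$, proves the lemma. \qed

\medskip
We now prove necessity in Theorem~\ref{th:main}. If $g$ is heavy-tailed, then $e^{-st}\le M_sg(t)$ for each $s>0$. We may therefore assume that $\phi$ is regular, that $V$ is independent of $\theta$, that $\mu=r\,dx$, and that
\begin{equation}\label{eq:H}
\Omega\text{ is polyhedral, or }c(s)<\infty\text{ for all }s>0 .
\end{equation}
We use the normalization \eqref{eq:norm}.

\emph{Step 1: lines in $\Omega$.}
Suppose that $\Omega+\R v=\Omega$ with $v\ne0$, and let $0<\varepsilon<1$. Write $x+v=(1-\varepsilon)x+\varepsilon(x+v/\varepsilon)$. Fenchel's inequality gives
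\[
Z_s(x+v)\le e^{s\varepsilon\phi(x+v/\varepsilon)}Z_{(1-\varepsilon)s}(x).
\]
Since $(1-\varepsilon)D_x(\xi)\ge D_x((1-\varepsilon)\xi)$, we also have $\tilde c((1-\varepsilon)s)\le(1-\varepsilon)^{-d}\tilde c(s)$. Insert \eqref{eq:dual}, divide by $\tilde c(s)$, and let $s\to0$ and then $\varepsilon\to0$. This yields $r(x+v)\le r(x)$. The same holds for every multiple of $v$, so $r$ is constant in the direction $v$.

Let $\Xi$ have the log-concave density $e^{s(\ip{\eta}{x}-\psi(\eta))}/Z_s(x)$. By \eqref{eq:dual} and the constancy of $r$, the cumulant function of $s\ip{\Xi}{v}$ is $\tau\mapsto s(\phi(x+\tau v)-\phi(x))$. Its skewness is
\[
s^{-1/2}\,\partial_v^3\phi(x)\big/\bigl(\partial_v^2\phi(x)\bigr)^{3/2}.
\]
By (L1) this stays bounded as $s\to0$. Hence $\partial_v^3\phi=0$. This settles the case $\Omega=\R^d$.

In Steps 2--5 we assume that $\Omega$ contains no line.

\emph{Step 2: $\Omega$ determines the carrier.}
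As $s\downarrow0$, the function $s\psi(\xi/s)=\sup_x\{\ip{\xi}{x}-s\phi(x)\}$ increases to $\sigma_\Omega(\xi)$. By dominated convergence,
\[
s^dZ_s(x)=\int e^{\ip{\xi}{x}-s\psi(\xi/s)}d\xi\to R_\Omega(x).
\]
By \eqref{eq:dual}, $r$ is therefore a constant multiple of $R:=R_\Omega$.

The log-concave density $e^{\ip{\xi}{x}-\sigma_\Omega(\xi)}/R(x)$ has supremum $1/R(x)$ and covariance $G=\nabla^2\log R(x)$. The log-concave density $e^{-D_x}/(\tilde c(1)r(x))$ has supremum $1/(\tilde c(1)r(x))$ and covariance $\nabla^2\log Z_1=G+\nabla^2\phi$. By (L2) and the definition of $r$,
\[
\det G\asymp\det(G+\nabla^2\phi)\asymp r^2=\det\nabla^2\phi,
\]
uniformly on $\Omega$. The eigenvalues $\lambda_i>0$ of $G^{-1}\nabla^2\phi$ thus satisfy $\prod(1+\lambda_i)\le M$ and $\prod\lambda_i\ge1/M$. So they are bounded above and away from zero. Integrating along segments from $\theta_0$ gives $\phi\asymp d_{\log R}(\cdot,\theta_0)$. Together with \eqref{eq:growth}, this gives
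\begin{equation}\label{eq:comp}
\log R\le M(1+\phi),\qquad \phi\le M\log R+M'(1+|x|).
\end{equation}

\emph{Step 3: $c(s)$ is finite for all $s>0$.}
By \eqref{eq:H}, we need only treat $\Omega=\{\ell_1>0,\dots,\ell_n>0\}$ with affine $\ell_i$. Then $(\Omega-x)^\circ$ is the convex hull of $0$ and the points $-\nabla\ell_i/\ell_i(x)$. It is covered by the simplices spanned by $0$ and $d$ of these points. Hence $R\le M\sum_I\prod_{i\in I}\ell_i^{-1}$, where $I$ runs over the sets of $d$ indices with linearly independent gradients. By \eqref{eq:growth} and \eqref{eq:comp}, for each $s>0$ there is $\varepsilon\in(0,1)$ such that
\[
Re^{-s\phi}\le MR^{1-\varepsilon}e^{-\varepsilon|x|}\le M'\sum_Ie^{-\varepsilon|x|}\prod_{i\in I}\ell_i^{\varepsilon-1}.
\]
Each summand is integrable, as is seen in the coordinates $(\ell_i)_{i\in I}$.

\emph{Step 4: $\Omega$ is a cone.}
Let $X_s$ have density $re^{-s\phi}/c(s)$. By \eqref{eq:primal}, the cumulant function of $sX_s$ is $s\psi$ near $0$, for every $s>0$. So there is a L\'evy process $(Y_s)$ with $Y_s$ distributed as $sX_s$, and the support of $Y_s$ is $s\overline\Omega$. Let $\nu$ be its L\'evy measure.

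Because $\Omega$ contains no line, $d$ linearly independent functionals are bounded below on it. A real L\'evy process whose marginals have support bounded below has no Gaussian part and has bounded variation \cite[Thm.~24.7]{Sato}. Thus $Y_s$ is a linear drift plus the sum of its jumps. Translate $\Omega$ so that the drift is zero. The support of $Y_s$ is then the closure of the set of finite sums of points of $\supp\nu$, the empty sum included. This set does not depend on $s$. Hence $\overline\Omega$ is a convex cone, it contains $\supp\nu$, and $\supp\nu$ spans $\R^d$.

\emph{Step 5: $\Omega$ is an orthant.}
By \eqref{eq:comp} and Lemma~\ref{lem:slice}, for small $s$,
\[
c(s)\ge\frac1{M'}\int_{\Omega\cap\{\ell<1\}}R^{1-Ms}dx,\qquad\text{so that}\qquad \frac1{c(s)}=O(s^d).
\]
On a cone, $R$ is homogeneous of degree $-d$, so $\mu$ is invariant under dilations. For $U$ with compact closure in $\Omega$, it follows that
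\begin{equation}\label{eq:small}
\Pr(Y_s\in U)\le\mu(U/s)/c(s)=\mu(U)/c(s)=O(s^d).
\end{equation}
Suppose that $y_1+\dots+y_j\in\Omega$ for some nonzero $y_i\in\supp\nu$. Every neighborhood $U_i$ of $y_i$ satisfies $\liminf_{s\to0}\Pr(Y_s\in U_i)/s>0$ \cite[Cor.~8.9]{Sato}. Splitting $Y_s$ into $j$ independent increments gives $\Pr(Y_s\in U_1+\dots+U_j)\ge s^j/M$. By \eqref{eq:small}, $j\ge d$.

Let $\mathcal E=\{y/|y|:0\ne y\in\supp\nu\}$. Whether a combination of given vectors of $\overline\Omega$ with strictly positive coefficients lies in $\Omega$ does not depend on the coefficients. So no positive combination of fewer than $d$ elements of $\mathcal E$ lies in $\Omega$.

Choose a basis $e_1,\dots,e_d$ from $\mathcal E$, and suppose that $\mathcal E$ has a further element $e_0$. There is a relation $\sum_{I_+}\lambda_ie_i=\sum_{I_-}\lambda_ie_i$ with $\lambda_i>0$ and disjoint sets $I_\pm\subset\{0,\dots,d\}$. Both sets are nonempty because $\overline\Omega$ contains no line. Since the $e_i$ are distinct unit vectors, we may assume that $|I_-|\ge2$. Let $I_0$ consist of the remaining indices. Then
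\[
\sum_{I_+}\lambda_ie_i+\sum_{I_0}e_i=\frac12\sum_{I_+\cup I_-}\lambda_ie_i+\sum_{I_0}e_i .
\]
The right side is a positive combination of a spanning set, so it lies in $\Omega$. The left side uses at most $d-1$ vectors. This is a contradiction.

So $\mathcal E$ is a basis. In this basis $\Omega=(0,\infty)^d$, $r\propto1/\prod_j x_j$, and $\nu$ is carried by the coordinate axes. The coordinates of $Y_1$ are therefore independent. Hence $re^{-\phi}$ is a product, and $\phi=\sum_j\phi_j(x_j)$. From $\prod_j\phi_j''=r^2$ we obtain
\begin{equation}\label{eq:diag}
\nabla^2\phi=\operatorname{diag}(\kappa_j/x_j^2),\qquad\kappa_j>0 .
\end{equation}

\emph{Step 6: general $\Omega$.}
Choose coordinates in which $\Omega=\Omega_0\times\R^m$, where $\Omega_0\subset\R^k$ contains no line. We may assume that $k,m\ge1$. By Step~1, $r=r(u)$ and
\[
\phi(u,w)=\varphi(u)+(w-\beta(u))\T S(u)^{-1}(w-\beta(u)),
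\]
with analytic $\varphi$, $\beta$ and $S\succ0$. For $p\in\R^m$, put
\[
\varphi_p(u)=\min_w\{\phi(u,w)-\ip{p}{w}\}=\varphi(u)-\ip{p}{\beta(u)}-\tfrac14p\T S(u)p .
\]
The Hessian of $\varphi_p$ is a Schur complement of $\nabla^2\phi$ at the minimizer. It is thus positive definite, with determinant $2^{-m}r(u)^2\det S(u)$, which does not depend on $p$. The conjugate of $\varphi_p$ is $\psi(\cdot,p)$, so $\varphi_p$ is regular. Integrating out $w$ in \eqref{eq:primal} gives
\[
\int_{\Omega_0}e^{s(\ip{\eta}{u}-\varphi_p(u))}r(u)\sqrt{\det S(u)}\,du=(s/\pi)^{m/2}c(s)\,e^{s\psi(\eta,p)}
\]
whenever $\psi(\eta,p)$ and $c(s)$ are finite. By uniqueness of Laplace transforms, the measure of a Bregman ball of $\varphi_p$ under this carrier is independent of its center. Condition \eqref{eq:H} is inherited as well.

Steps 2--5 therefore apply to each $\varphi_p$. They show that $\Omega_0$ is affinely equivalent to $(0,\infty)^k$. Coordinates with this property are unique up to order and scaling, and these operations preserve the form \eqref{eq:diag}. In one such coordinate system, then, $\nabla^2\varphi_p=\operatorname{diag}(\kappa_j(p)/u_j^2)$ for all $p$. The $\kappa_j(p)$ are polynomials in $p$ whose product is a nonzero constant, so each is constant. Hence $\beta$ and $S$ are affine, and $\varphi=-\sum_j\kappa_j\log u_j$ up to an affine function. Positivity of $S$ on the orthant gives the conditions on $S_0,\dots,S_k$ in Definition~\ref{def:ise}. Replacing $w$ by $w-\beta(u)$ gives \eqref{eq:ise}.

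\emph{Step 7: sufficiency and the condition on $f$.}
In \eqref{eq:isediv}, substitute $u_j=a_jy_j$ and $w=S(u)S(a)^{-1}b+S(u)^{1/2}z$. Then
\[
d_\phi=\sum_j\kappa_jd_{\rm IS}(y_j,1)+|z|^2,\qquad \mu=\frac{dy\,dz}{y_1\cdots y_k}.
\]
Neither expression involves $\theta$, so the model is correction-free by Theorem~\ref{th:vol}. It remains to decide when \eqref{eq:unb} converges absolutely. For fixed $\theta$,
\begin{equation}\label{eq:three}
|x-\theta|\asymp\sum_{j=1}^k|y_j-1|+|S_0^{1/2}z|+\sum_{j=1}^k\sqrt{y_j}\,|S_j^{1/2}z| .
\end{equation}
Say that a measure on $(0,\infty)$ has type $(\alpha,\beta)$, with $\alpha,\beta>0$, if its density is $\asymp t^{\alpha-1}$ for $t\le1$ and $\asymp t^{\beta-1}$ for $t\ge1$. Splitting the convolution integral at $t/2$ shows that types add under convolution.

For $t=d_{\rm IS}(y,1)$ we have $dy/y=dt/(y-1)$. Both roots satisfy $|y-1|\asymp\sqrt t$ for $t\le1$. For $t\ge1$ they are $\asymp e^{-t}$ and $\asymp t$. So the images of $dy/y$, $|y-1|\,dy/y$ and $\sqrt y\,dy/y$ have types $(\frac12,1)$, $(1,1)$ and $(\frac12,\frac12)$. For $m\ge1$, the images of $dz$ and of a nonzero $|S_j^{1/2}z|\,dz$ under $|z|^2$ have types $(\frac m2,\frac m2)$ and $(\frac{m+1}2,\frac{m+1}2)$. The nonzero terms of the three kinds in \eqref{eq:three} therefore contribute the types
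\[
\Bigl(\frac{d+1}2,\,k+\frac m2\Bigr),\qquad\Bigl(\frac{d+1}2,\,k+\frac{m+1}2\Bigr),\qquad\Bigl(\frac{d+1}2,\,k+\frac m2\Bigr).
\]
Hence the image of $|x-\theta|\mu(dx)$ under $d_\phi$ has type $(\frac{d+1}2,k+\frac{m+\iota}2)$. This gives \eqref{eq:cond}. \qed

\subsection{Proof of Theorem \ref{th:sep}}
Suppose that the model is correction-free. By Theorem~\ref{th:vol}, $\mu$ is a product measure. So $c(s)$ is a product of positive factors, the $j$-th of which involves only $\theta_j$. Each factor must be independent of $\theta_j$, and we may assume that $d=1$.

With $\rho_n=\psi^{(n)}/(\psi'')^{n/2}$, the first coefficients in \eqref{eq:lap} are
\[
b_1=\frac{5\rho_3^2-3\rho_4}{24},\qquad
b_2=-\frac{\rho_6}{48}+\frac{35\rho_4^2}{384}+\frac{7\rho_3\rho_5}{48}-\frac{35\rho_3^2\rho_4}{64}+\frac{385\rho_3^4}{1152}.
\]
Both are constant by Lemma~\ref{lem:dual}. Thus $\rho_4=\frac53\rho_3^2+\lambda$ for a constant $\lambda$. The recursion $\rho_{n+1}=(\psi'')^{-1/2}\rho_n'+\frac n2\rho_3\rho_n$ gives
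\[
\rho_5=\tfrac{35}9\rho_3^3+\tfrac{16}3\lambda\rho_3,\qquad
\rho_6=\tfrac{35}3\rho_3^4+\tfrac{233}9\lambda\rho_3^2+\tfrac{16}3\lambda^2,\qquad
b_2=-\frac{\lambda\rho_3^2}{216}-\frac{23\lambda^2}{1152}.
\]
So either $\rho_3$ is constant or $\lambda=0$. In terms of $v(x)=1/\phi''(x)$, we have $\rho_3=v'/\sqrt v$ and $\rho_4=v''+v'^2/v$. In the first case $v^{1/2}$ is affine, and in the second $v^{1/3}$ is affine. This gives the three functions. Their intervals are determined by the fact that $\phi\to\infty$ at $\partial\Omega$.

Conversely, the first two functions are covered by Theorem~\ref{th:main}. For $\phi=\kappa/x$, put $y=x^{-1/2}$. The carrier is proportional to $dy$, and the ball is $\{|y-1/(\theta y)|\le\sqrt{t/\kappa}\}$. This is an interval of length $\sqrt{t/\kappa}$ for every $\theta$. For a sum, the image of $\mu$ under $d_\phi(\cdot,\theta)$ is the convolution of the one-dimensional images, so it is also independent of $\theta$. \qed

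\subsection{Proof of Theorem \ref{th:logdet}}
The maps $X\mapsto TXT\T$ act transitively on $\Omega$ and preserve both $d_\phi$ and $\mu$. So the model is correction-free by Theorem~\ref{th:vol}, and we may take $\theta=I$. The case $q=1$ is in Theorem~\ref{th:main}, so let $q\ge2$. Write $X=LL\T$ with $L$ lower triangular with positive diagonal, and put $u_i=L_{ii}^2$. From $dX=2^q\prod_iL_{ii}^{q-i+1}dL$ we obtain
\[
d_\phi(X,I)=\sum_id_{\rm IS}(u_i,1)+\sum_{i>j}L_{ij}^2,\qquad
\mu=\prod_iu_i^{-(i+1)/2}du_i\prod_{i>j}dL_{ij}.
\]
Thus $V'$ is a convolution of $d$ densities, each $\asymp t^{-1/2}$ for $t\le1$. Hence $V'(t)\asymp t^{d/2-1}$ there. For $t\ge1$, the density coming from $u_i$ is $\asymp e^{(i-1)t/2}$, and that from $L_{ij}$ is $t^{-1/2}$. Multiply every factor by $e^{-(q-1)t/2}$. The factor from $u_q$ becomes $\asymp\max(t^{-1/2},1)$, and all the others become $O(t^{-1/2}e^{-t/4})$. Hence $V'(t)\asymp e^{(q-1)t/2}$ for $t\ge1$.

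On the level set $d_\phi=t$, we have $|X-I|\asymp\sqrt t$ for $t\le1$, and $1/M\le|X-I|\le\tr X+q$ for $t\ge1$. The conditional mean of $\tr X$ given $d_\phi=t$ is $q$, because the model is correction-free. So the image of $|X-I|\mu(dX)$ has density $\asymp\min(\sqrt t,1)V'(t)$, which gives the stated condition. \qed

\subsection{Proof of Theorem \ref{th:univ}}
We apply to the polar body the classical fact that the unit normal of a closed convex hypersurface integrates to zero. Fix $\theta$ and $0<t<\zeta(\theta)$. Put $K=B(\theta,t)-\theta$, $a=\ip{z}{y}$ and $J=y\T(\adj H)y/a^d$. The body $K$ is strictly convex and has a $C^1$ boundary. So $\Pi(z)=y/a$ maps $\partial K$ bijectively onto $\partial K^\circ$, and the outer unit normal at $\Pi(z)$ is $n=z/|z|$.

Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $y^\perp$. The vector $d\Pi(v_i)$ is orthogonal to $z$, and it equals $Hv_i/a$ plus a multiple of $y$. Therefore
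\[
\bigl|\det[\Pi,d\Pi(v_1),\dots,d\Pi(v_{d-1})]\bigr|=a^{-d}|y|\det(v_i\T Hv_j)=J/|y| .
\]
The left side is the tangential Jacobian of $\Pi$ multiplied by $\ip{\Pi}{n}=1/|z|$. By the area formula, $\Pi$ carries the measure $|z|J\,dS/|y|$ on $\partial K$ to the surface measure on $\partial K^\circ$. Consequently
\[
\int_{\partial K}|z|\,J\frac{dS}{|y|}=A_\theta(t),\qquad
\int_{\partial K}z\,J\frac{dS}{|y|}=\int_{\partial K^\circ}n\,dS=0 .
\]
For $d=1$ these identities hold directly, since $zJ/|y|=\operatorname{sgn}z$. Multiply them by $g(t)f'(t)t^{d-1}$ and integrate over $t$ by the coarea formula. The first gives the condition for absolute convergence, and the second then gives \eqref{eq:unb}. \qed

\subsection{Proof of Theorem \ref{th:uniq}}
Call $u$ admissible if it is smooth on $\R^d$, has positive definite Hessian, and attains the minimum value $0$ at the origin. By the coarea formula and continuity in $t$, the hypothesis says that
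\begin{equation}\label{eq:level}
\int_{\{u=t\}}F(t,z,\nabla u,\nabla^2u)\,z\,\frac{dS}{|\nabla u|}=0
\end{equation}
for all admissible $u$ and all $t>0$.

Every point $(t,z,y,H)$ in the domain of $F$ is realized by an admissible $u$. Indeed, for small $\delta>0$, take a regularized maximum of the two functions of $z'$
\[
\delta|z'|^2\quad\text{and}\quad t+\ip{y}{z'-z}+\delta\Bigl(\sqrt{\delta^2+(z'-z)\T H(z'-z)}-\delta\Bigr).
\]
The first is the larger one at $0$, because $t<\ip{z}{y}$. The second is the larger one at $z$, where it has the required value, gradient and Hessian.

Replace $u$ by $u+\varepsilon\chi\cdot(u-t)$, where $\chi$ is smooth and has compact support away from $0$. For small $\varepsilon$, this function is admissible and has the same level set $\Sigma=\{u=t\}$. On $\Sigma$, the gradient becomes $(1+\varepsilon\chi)y$, and the Hessian becomes $(1+\varepsilon\chi)H+\varepsilon(y\nabla\chi\T+\nabla\chi\,y\T)$. Differentiating \eqref{eq:level} at $\varepsilon=0$ gives
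\[
\int_\Sigma\bigl(\alpha\chi+\ip{W}{\nabla\chi}\bigr)z\,dS=0,\qquad
W=\frac{2F_Hy}{|y|},\quad\alpha=\frac{\ip{F_y}{y}+\tr(F_HH)-F}{|y|},
\]
where $F_y$ and $F_H$ are the gradients in $y$ and in the symmetric matrix $H$. The normal derivative of $\chi$ can be chosen freely, so $W$ is tangent to $\Sigma$. Integration by parts then gives $(\alpha-\operatorname{div}_\Sigma W)z=W$. Since $z$ is transversal to $\Sigma$, we conclude that $W=0$ and $\alpha=0$.

Thus $F$ depends on $H$ only through its restriction to $y^\perp$, and $F$ is homogeneous of degree one in $(y,H)$. Put $a=\ip{z}{y}$. A change of coordinates with $|\det T|=1$ brings both $z$ and $y/a$ to the first basis vector and makes the restriction of $H/a$ a multiple of the identity. The determinant of this restriction is the invariant $\kappa=y\T(\adj H)y/a^{d+1}$. Hence $F=a\,G(t,\kappa)$ for some function $G$.

Finally, take for $\Sigma$ the sphere of radius $\varrho$ centered at $\varepsilon e$, where $|e|=1$. For small $\varepsilon$ it is the level set of an admissible function, obtained by perturbing $t|z|^2/\varrho^2$ away from the origin. At the point with unit normal $n$, we have $a/|y|=\ell:=\varrho+\varepsilon\ip{e}{n}$. The Gauss curvature is $y\T(\adj H)y/|y|^{d+1}=\varrho^{1-d}$, so $\kappa=\varrho^{1-d}\ell^{-d-1}$. Then \eqref{eq:level} becomes
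\[
\int_{|n|=1}G(t,\varrho^{1-d}\ell^{-d-1})\,\ell\,(\varepsilon e+\varrho n)\,dn=0 .
\]
Differentiate at $\varepsilon=0$, and use the fact that the average of $\ip{e}{n}n$ is $e/d$. This gives $G-\kappa\,\partial_\kappa G=0$ at $\kappa=\varrho^{-2d}$. Since $\varrho$ is arbitrary, $G=\gamma(t)\kappa$. \qed

\end{document}
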